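# An optimal algorithm, in the algebraic model, for a class of box constrained quadratic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization over a box of a separable strictly convex quadratic function plus a real multiple of the square of an affine function. Cambini and Sodini solved this possibly nonconvex problem with $O(n^2)$ operations. We show that its worst-case complexity in the algebraic computation tree model is $\Theta(n+\nu\log(\nu+1))$, where $\nu$ is the least integer such that fixing any $\nu$ variables leaves a convex problem. If the constant term of the affine function is drawn uniformly from an interval of relative length $\sigma$, the same algorithm finds an exact global minimizer with $O(n\log(2+\min\{n,1/\sigma\}))$ expected operations. This is linear in $n$ for fixed $\sigma$, and it is also optimal in that model. The lower bounds cover randomized algorithms that never err. For fixed $\sigma$, the linear expected bound extends to any diagonal Hessian plus a concave term of fixed rank whose constant terms are all perturbed.

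**Keywords** Quadratic programming, d.c. optimization, algebraic computation trees, smoothed complexity.

**AMS Math. Subj. Class.** 90C20, 90C26, 68Q17.

## 1 Introduction

Cambini and Sodini [6] (see also [7]) considered the minimization over a box $l\le x\le u$ in $\mathbb R^n$ of

$$f(x)=\tfrac12x^Tx+c^Tx+\tfrac12k\,(h^Tx+h_0)^2 ,\qquad h>0 .$$

Any positive diagonal matrix in the first term can be reduced to this form. The function is convex exactly when $k\ge k_0:=-1/h^Th$. Their method solves the problem for every real $k$ in at most $2n-1$ iterations and $O(n^2)$ operations. Parametric $O(n^2)$ methods for $k\ge0$ had been given in [2, 12].

Standard techniques already do better. Median search solves the convex case in linear time [5, 15]. Sorting the breakpoints gives $O(n\log n)$ for every $k$, as it does for related rank one problems [17]. We claim no novelty for these two bounds and take them as the benchmark. The polynomial algorithms for Hessians of fixed rank [13] and for forest interaction graphs [9] do not apply here, since the Hessian has rank at least $n-1$ and is dense when $k\neq0$.

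This paper determines when the cost of sorting can be avoided. Let $R=h^T(u-l)$ be the length of the range of the affine function. Let $\nu$ be the least integer such that $f$ becomes convex whenever any $\nu$ variables are fixed. We count exact arithmetic operations and comparisons on real numbers, and obtain the following bounds.

1. The problem can be solved with $O(n+\nu\log(\nu+1))$ operations (Section 2). This is linear for all nonconvex problems with $\nu=O(n/\log n)$.
2. Fix all data except $h_0$. For every integer $\tau\ge1$, one algorithm solves the problem with $O(n\tau)$ operations for all $h_0$ outside a set of measure $2^{-\tau}R$. If $h_0$ has density at most $1/(\sigma R)$, its expected cost is $O(n\log(2+\min\{n,1/\sigma\}))$. It also satisfies the bound in item 1 (Section 3).
3. For every $h_0$, an additive error $\varepsilon|k|R^2$ is reached with $O(n\log(2+\min\{n,1/\varepsilon\}))$ operations (Section 3).

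Section 4 proves that the bounds in terms of $\nu$, $\sigma$ and $\varepsilon$ are each optimal for algebraic computation trees, even with error-free randomization. It also shows that $\Omega(n\log n)$ operations are needed in the worst case for every prescribed ratio $k/k_0>1$. The complexity therefore jumps exactly at the convexity threshold. These lower bounds do not cover the floor function or algorithms that may err. Section 5 extends the expected bound to concave terms of any fixed rank. We know of no earlier superlinear lower bound for this problem, and of no earlier linear expected bound for its nonconvex case.

Several ingredients come from earlier work. The auxiliary variable of Section 2 is an instance of d.c. duality [19]. Subdivision along the concave directions and pruning by a curvature bound are classical [20, 4]. Random perturbation of the data is the setting of smoothed analysis [18], which Kelner and Nikolova [14] used to obtain polynomial bounds for low-rank quasi-concave minimization. The lower bounds combine Ben-Or's theorem [1] with a cube counting argument in the style of Vitushkin (see [11]). A related lower bound, for the exact evaluation of an order-dependent sum, is in [16].

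## 2 Solution algorithm for the basic problem

Throughout Sections 2–4 the problem is

$$P:\quad \min\{f(x):x\in B\},\qquad B=\{x\in\mathbb R^n:l\le x\le u\},$$

with $h>0$ and $l<u$. Its optimal value is $f^*$. We put $\xi_{min}=h^Tl+h_0$, $\xi_{max}=h^Tu+h_0$ and $I_0=[\xi_{min},\xi_{max}]$, so that $I_0$ has length $R$. Logarithms are to base 2.

As a function of the variables indexed by a set $S$, $f$ is convex if and only if $1+k\sum_{i\in S}h_i^2\ge0$ [6, Theorem 2.1]. Hence $\nu$ is the least integer in $\{0,\dots,n\}$ such that

$$1+k\sum_{i\in S}h_i^2\ge0\qquad\text{whenever }|S|\le n-\nu. \tag{2.1}$$

In particular, $\nu=0$ if and only if $k\ge k_0$. For $k<0$, $n-\nu$ is the greatest $p$ such that the $p$ largest numbers $|k|h_i^2$ have sum at most 1. Repeated median selection [3] finds it with $O(n)$ operations.

### 2.1 A one-dimensional reformulation

For $y\in\mathbb R$ define

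$$x_i(y)=\min\{u_i,\max\{l_i,-c_i-kh_iy\}\},\qquad s(y)=h^Tx(y),\qquad g(y)=y-h_0-s(y).$$

The function $g$ is continuous and piecewise affine, and $g(\xi_{min})\le0\le g(\xi_{max})$. Away from its at most $2n$ breakpoints,

$$g'(y)=1+k\sum_{i:\ l_i<x_i(y)<u_i}h_i^2 . \tag{2.2}$$

When $k<0$ we write $\kappa=-k$ and set

$$\Psi(y)=\max_{x\in B}\Big\{y\,h^Tx-\tfrac1\kappa\big(\tfrac12x^Tx+c^Tx\big)\Big\},\qquad G(y)=\tfrac12y^2-h_0y-\Psi(y).$$

The maximum is attained at $x(y)$, so $\Psi'=s$ and $G'=g$. The breakpoints are

$$\alpha_i=\frac{l_i+c_i}{\kappa h_i},\qquad \beta_i=\frac{u_i+c_i}{\kappa h_i},\qquad i=1,\dots,n,$$

and we list them together as $b_1,\dots,b_{2n}$. Since $\Psi$ is a sum of $n$ continuous functions with three quadratic pieces each, $O(n)$ operations give a representation

$$\Psi(y)=q_0(y)+\sum_{j:\ b_j<y}q_j(y). \tag{2.3}$$

Here all the $q_j$ are polynomials of degree at most two, and $q_j(b_j)=0$ for $j\ge1$. Note that $\Psi$, $s$ and the $b_j$ do not depend on $h_0$.

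**Lemma 2.1** *Let $k<0$. The minimum $G^*$ of $G$ over $\mathbb R$ is attained in $I_0$, and $\kappa G^*=f^*$. Moreover, $f(x(y))\le\kappa G(y)$ for every $y$.*

*Proof* Expanding the square gives

$$\kappa G(y)=\min_{x\in B}\Big\{f(x)+\tfrac\kappa2(h^Tx+h_0-y)^2\Big\},$$

with the minimum attained at $x(y)$. Thus $\kappa G(y)\ge f(x(y))\ge f^*$. If $x^*$ solves $P$, equality holds at $y=h^Tx^*+h_0\in I_0$. □

### 2.2 Solution algorithm

We use the median search of [5] in the following form. Let $g$ be nondecreasing on a compact interval $I$. The procedure *Search*$(I)$ returns a zero of $g$ in $I$ if there is one. Otherwise it returns the left endpoint if $g>0$ on $I$, and the right endpoint if $g<0$ on $I$.

This takes $O(n)$ operations. Indeed, $g$ is an affine function plus multiples of the functions $(y-b)_+$, one for each breakpoint $b$. Evaluate $g$ at the median of the breakpoints interior to the current interval, and keep the side that contains a zero. Each term whose breakpoint is no longer interior is affine on the new interval, and is merged into the affine part. Each round has a cost linear in the number of interior breakpoints and at least halves that number.

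#### 2.2.1 Convex case $k\ge k_0$

**Algorithm-CX.** Compute $\hat y:=\textit{Search}(I_0)$ and return $x(\hat y)$.

#### 2.2.2 Nonconvex case $k<k_0$

**Algorithm-NC**

1. Compute $\nu$. Let $y_-$ be the $\nu$-th largest $\alpha_i$, and let $y_+$ be the $\nu$-th smallest $\beta_i$.
2. Apply *Search* to each of $I_0\cap(-\infty,y_-]$ and $I_0\cap[y_+,+\infty)$ that is nonempty.
3. Sort the breakpoints lying in $(y_-,y_+)$. Scan them using (2.3), and minimize $G$ on each of the closed intervals into which they divide $I_0\cap[y_-,y_+]$.
4. Among the points found, let $\hat y$ have the least value of $G$. Return $x(\hat y)$.

#### 2.2.3 Correctness and complexity

**Theorem 2.1** *For every $k\in\mathbb R$, the appropriate one of these two algorithms finds a global minimizer of $P$ with $O(n+\nu\log(\nu+1))$ operations.*

*Proof* If $k\ge k_0$, then $g$ is nondecreasing by (2.2), so $g(\hat y)=0$. At $x=x(\hat y)$ we then have $\nabla f(x)=x+c+k\hat yh$. The definition of $x(\hat y)$ gives the Karush–Kuhn–Tucker conditions, which are sufficient by convexity.

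Let $k<k_0$. If $y<y_-$, at least $\nu$ components of $x(y)$ are at their lower bounds. By (2.1) and (2.2), $g$ is nondecreasing on $(-\infty,y_-]$, so $G$ is convex there. In the same way $G$ is convex on $[y_+,+\infty)$. Hence step 2 minimizes $G$ on the two outer parts of $I_0$, and step 3 covers the rest. Lemma 2.1 gives correctness.

At most $\nu-1$ of the $\alpha_i$ exceed $y_-$, and at most $\nu-1$ of the $\beta_i$ are below $y_+$. So at most $2\nu-2$ numbers are sorted. All the remaining work is $O(n)$. □

## 3 Algorithm enhancements for the basic problem

In this section $k<0$. We show that, for most values of $h_0$, most breakpoints can be discarded long before their order is known. Define

$$\eta(y)=\sqrt{2\,(G(y)-G^*)} .$$

**Lemma 3.1** *For all $y$ and $v$ we have $|y-h_0-s(y)|\le\eta(y)$ and $\eta(y+v)\le\eta(y)+|v|$.*

*Proof* Using $x(y)$ in the maximum that defines $\Psi(y+v)$ gives $\Psi(y+v)\ge\Psi(y)+v\,s(y)$. Therefore

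$$G(y+v)\le G(y)+v\,g(y)+\tfrac12v^2 .$$

The choice $v=-g(y)$ gives $G^*\le G(y)-\frac12g(y)^2$, which is the first claim. The same inequality then gives $\eta(y+v)^2\le\eta(y)^2+2|v|\eta(y)+v^2$. □

### 3.1 A subdivision procedure

Let $\delta_t=2^{-t}R$. The *cells of level $t$* are the $2^t$ closed intervals of length $\delta_t$ that subdivide $I_0$. The centre of a cell $I$ is denoted by $y_I$.

With $I$ we store the list $J(I)$ of the indices $j$ such that $b_j$ is interior to $I$. We also store the sum of $q_0$ and of all $q_j$ with $b_j\le\min I$. From this record, $O(1+|J(I)|)$ operations suffice to compute $G(y_I)$ and the records of the two halves of $I$. If $J(I)$ is empty, then $G$ is a known quadratic on $I$.

Below, $\hat y$ is the best point found so far and $UB=G(\hat y)$.

**Algorithm-S**

1. Set $t:=0$, $UB:=+\infty$, $\mathcal F:=\{I_0\}$.
2. While $\mathcal F\neq\emptyset$ do:
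   - 2a) For each $I\in\mathcal F$: if $J(I)=\emptyset$, minimize $G$ on $I$ and delete $I$; otherwise evaluate $G(y_I)$. Update $\hat y$ and $UB$.
   - 2b) Delete every $I$ with $G(y_I)>UB+\delta_t^2/8$. Call the remaining cells *survivors*, and let $N_t$ be the total length of their lists.
   - 2c) If $N_0+\dots+N_t>n+\nu\lceil\log(\nu+1)\rceil$, solve $P$ as in Section 2 and stop.
   - 2d) Replace every survivor by its two halves, and set $t:=t+1$.
3. Return $x(\hat y)$.

**Lemma 3.2** *Let $y^*\in I_0$ minimize $G$. After step 2b) at level $t$:*

*i) either $UB=G^*$ or $y^*$ belongs to a survivor;*

*ii) $UB\le G^*+\delta_t^2/8$;*

*iii) $\eta(y)\le2\delta_t$ at every point $y$ of every survivor.*

*Proof* By induction, at the start of the level either $UB=G^*$ or $y^*\in I$ for some $I\in\mathcal F$. In the second case, if $J(I)=\emptyset$, step 2a) makes $UB=G^*$. If $J(I)\ne\emptyset$, Lemma 3.1 gives $\eta(y_I)\le\delta_t/2$. Then

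$$UB\le G(y_I)\le G^*+\delta_t^2/8\le UB+\delta_t^2/8,$$

and $I$ survives. This proves i) and ii).

By ii), every survivor $I$ satisfies $G(y_I)\le G^*+\delta_t^2/4$, that is, $\eta(y_I)\le\delta_t/\sqrt2$. Lemma 3.1 now gives iii). □

**Theorem 3.1** *Let $k<0$ and fix $c,h,l,u,k$. For every $h_0$, Algorithm-S finds a global minimizer of $P$ with $O(n+\nu\log(\nu+1))$ operations. Moreover, with absolute implied constants:*

*i) for every integer $\tau\ge1$, it uses $O(n\tau)$ operations for all $h_0\in\mathbb R$ outside a set of Lebesgue measure at most $2^{-\tau}R$;*

*ii) if $h_0$ is random with density at most $1/(\sigma R)$, it uses $O(n\log(2+\min\{n,1/\sigma\}))$ operations in expectation.*

*The algorithm does not need to know $\tau$ or $\sigma$.*

*Proof* Survivors have nonempty lists. So step 2c) guarantees termination, and level $t+1$ costs $O(N_t)$. Correctness follows from Lemmas 2.1 and 3.2 and Theorem 2.1.

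If Section 2 is invoked, its cost is $O(\sum_tN_t)$ by the test in 2c). The total cost is therefore

$$O\Big(n+\sum_tN_t\Big). \tag{3.1}$$

A breakpoint is interior to at most one cell of each level, so $N_t\le2n$. Together with 2c), this gives the worst-case bound.

Put $z_j=b_j-s(b_j)$, a number that does not depend on $h_0$. If $j$ is in the list of a survivor of level $t$, Lemmas 3.1 and 3.2 give $|h_0-z_j|\le\eta(b_j)\le2\delta_t$. Hence

$$N_t\le\bar N_t:=\#\{j:|h_0-z_j|\le2\delta_t\},\qquad \int_{\mathbb R}\bar N_t\,dh_0=8nR\,2^{-t}. \tag{3.2}$$

The integral of $\sum_{t\ge\tau}\bar N_t$ is thus $16nR\,2^{-\tau}$. By Markov's inequality,

$$\sum_{t\ge\tau}\bar N_t\le16n\quad\text{outside a set of measure at most }2^{-\tau}R. \tag{3.3}$$

The first $\tau$ levels contribute at most $2n\tau$ to (3.1), which proves i).

In case ii), (3.2) gives $\mathbb E\bar N_t\le2n\min\{1,\,4\cdot2^{-t}/\sigma\}$. The sum over $t$ is $O(n\log(2+1/\sigma))$. Combining this with the worst-case bound proves ii). □

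### 3.2 Stopping criteria and initialization

**Corollary 3.1** *Let $k<0$ and $\varepsilon>0$. For every instance of $P$, a point $x\in B$ with $f(x)\le f^*+\varepsilon|k|R^2$ can be found with $O(n\log(2+\min\{n,1/\varepsilon\}))$ operations.*

*Proof* Stop Algorithm-S at the first level with $4^{-t}/8\le\varepsilon$, unless it has already terminated, and return $x(\hat y)$. The error bound follows from Lemma 3.2 ii) and Lemma 2.1. Each level costs $O(n)$, and the worst-case bound of Theorem 3.1 still holds. □

The first levels can be skipped if the floor function and indirect addressing are available. The next result is the only one in which they are assumed.

**Corollary 3.2** *Let $k<0$, $n\ge2$, and let $d\ge1$ be an integer. In this stronger model, $P$ can be solved with $O(dn)$ operations for all $h_0$ outside a set of measure at most $n^{-d}R$. The expected cost is $O(dn)$ if $h_0$ has density at most $n^d/R$.*

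*Proof* Put $t_0=d\lceil\log n\rceil$. Sort the breakpoints interior to $I_0$ by the keys $\lfloor(b_j-\xi_{min})/\delta_{t_0}\rfloor$, using $d$ passes of radix sort. One scan then builds the records of the cells of level $t_0$ that correspond to these keys. The same scan minimizes $G$ on the $O(n)$ remaining subintervals of $I_0$, on each of which $G$ is quadratic.

Start Algorithm-S at level $t_0$ from these cells and this incumbent. The induction in Lemma 3.2 is unchanged, and the cost is $O(dn+\sum_{t\ge t_0}\bar N_t)$. Apply (3.3) and (3.2). □

## 4 Lower bounds

An *algebraic computation tree* may use real constants, the operations $+,-,\times,\div,\sqrt{\ }$, and sign tests. Each step and each output coordinate costs one operation. All our algorithms, except that of Corollary 3.2, belong to this model. A *randomized algorithm* is a probability distribution over trees, each of which is correct on every input.

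We use the following consequence of the Milnor–Thom bound.

**Theorem (Ben-Or [1])** *There is an absolute constant $A$ such that the inputs in $\mathbb R^n$ following a given path of length $T$ in an algebraic computation tree form a set with at most $A^{n+T}$ connected components.*

The usual way to apply this theorem is to count the components of a set of accepted inputs. Once an error or a perturbation is allowed, neighbouring inputs may be exchanged without any visible effect, and those components can merge. We show instead that a short computation cannot exclude the inputs that have most of their coordinates on a grid.

### 4.1 A family of hard problems

Let $\mathbf 1$ be the vector of ones. For $a\in[0,1]^n$ and $\kappa\ge20n$, let $P(a)$ be the instance

$$h=\mathbf 1,\qquad l=0,\qquad u=\mathbf 1/n,\qquad k=-\kappa,\qquad c=\kappa a .$$

It has $R=1$. Define

$$\Phi_a(y)=\tfrac12y^2-\frac1n\sum_{i=1}^n(y-a_i)_+,\qquad V(a)=\min_{0\le y\le1}\Phi_a(y),$$

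$$\mu(a)=\int_0^1\Phi_a(y)\,dy=\frac16-\frac1{2n}\sum_{i=1}^n(1-a_i)^2 .$$

For $\xi\in[0,1]$ we have $-\frac12\xi^2=\min_{0\le y\le1}(\frac12y^2-y\xi)$. Exchanging the two minimizations gives

$$V(a)=\min_{x\in B}\big\{a^Tx-\tfrac12(\mathbf 1^Tx)^2\big\}.$$

On $B$ we have $x^Tx\le1/n$ and $0\le\mathbf 1^Tx\le1$. Comparing the two objective functions, for $|h_0|\le1$ we obtain

$$|f^*/\kappa-V(a)|\le\frac1{40n^2}+2|h_0|. \tag{4.1}$$

Let $\mathcal A$ be the set of the $n!$ vectors obtained by permuting the numbers $(i-\frac12)/n$, $i=1,\dots,n$. Given a positive integer $m$, call $a\in[0,1]^n$ *clustered* if at most $n/4$ of its coordinates lie outside the grid $\{0,1/m,\dots,1\}$.

**Lemma 4.1** *If $a\in\mathcal A$, then $\mu(a)-V(a)=1/(24n^2)$. If $a$ is clustered, then $\mu(a)-V(a)>1/(120m^2)$.*

*Proof* For $a\in\mathcal A$, $\Phi_a(y)$ is half the squared distance from $y$ to $\{0,1/n,\dots,1\}$, since the two functions agree at 0 and have the same derivative almost everywhere. This gives $V(a)=0$ and $\mu(a)=1/(24n^2)$.

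Now let $a$ be clustered and put $\delta=1/m$. Consider a grid interval $I=[p,p+\delta]$, and let $n_I$ be the number of coordinates of $a$ in its interior. The polynomial $K(y)=(y-p)^2(p+\delta-y)^2$ vanishes together with $K'$ at both endpoints. On $I$ it satisfies

$$\int_IK=\delta^5/30,\qquad K\le\delta^4/16,\qquad K''\le2\delta^2 .$$

Since $\Phi_a-V(a)\ge0$, two integrations by parts give

$$2\delta^2\!\int_I(\Phi_a-V(a))\ \ge\ \int_IK''\,(\Phi_a-V(a))\ =\ \int_IK-\frac1n\sum_{i:\,a_i\in I}K(a_i)\ \ge\ \frac{\delta^5}{30}-\frac{n_I\delta^4}{16n}.$$

Sum over the $m$ intervals and use $\sum_In_I\le n/4$. This yields

$$\mu(a)-V(a)\ge\delta^2\Big(\frac1{60}-\frac1{128}\Big)>\frac{\delta^2}{120}.\qquad\square$$

### 4.2 Counting grid cubes

The grid divides $[0,1]^n$ into $m^n$ closed cubes. An *open face* is a product of $n$ factors, each of which is a grid point or an open grid interval. A *grid flat* is the affine hull of an open face.

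**Lemma 4.2** *Let $L\subseteq[0,1]^n$ contain no clustered point. Suppose that its intersection with each grid flat has at most $M$ connected components. Then $L$ meets at most $8^nM\,m^{3n/4}$ of the closed cubes.*

*Proof* For each cube that meets $L$, choose an open face $F$ of that cube which meets $L$ and has the least possible dimension. By minimality, $L$ misses the relative boundary of $F$. Hence $L\cap F$ is both open and closed in $L\cap\operatorname{aff}F$, and so it contains a whole component of that set. Distinct open faces are disjoint. Therefore at most $M$ chosen faces have the same affine hull.

The dimension of $F$ equals the number of off-grid coordinates of each of its points, so it exceeds $n/4$. The number of grid flats of dimension greater than $n/4$ is at most $2^n(m+1)^{3n/4}\le4^nm^{3n/4}$. Finally, each open face belongs to at most $2^n$ cubes. □

**Theorem 4.1** *There are absolute constants $\gamma>0$ and $m_0$ with the following property. Let $m\ge m_0$, $n\ge5m$ and $\kappa\ge20n$. Fix $h_0$ and $\varepsilon\ge0$ with $|h_0|,\varepsilon\le1/(1500m^2)$. Suppose that a tree returns, for every $a\in[0,1]^n$, a feasible point $\hat x$ of $P(a)$ with $f(\hat x)\le f^*+\varepsilon\kappa$. Then it performs more than $\gamma\,n\log m$ operations on at least half of the inputs $a\in\mathcal A$.*

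*Proof* By (4.1), the number $\hat V=f(\hat x)/\kappa$ satisfies

$$|\hat V-V(a)|\le\frac1{1000m^2}+\frac3{1500m^2}<\frac1{300m^2}.$$

Add $O(n)$ operations to each path of the tree, as follows. The new tree rejects inputs outside $[0,1]^n$. On the other inputs it computes $\hat V$ and $\mu(a)$, and accepts if and only if $\mu(a)-\hat V\le1/(200m^2)$.

We apply Lemma 4.1. Every $a\in\mathcal A$ is accepted, because $1/(24n^2)\le1/(600m^2)$ and $\frac1{600}+\frac1{300}=\frac1{200}$. Every clustered $a$ is rejected, because $\frac1{120}-\frac1{300}=\frac1{200}$.

Consider an accepting path of length at most $T+O(n)$, and let $L$ be the set of inputs that follow it. Restricting to a grid flat replaces some inputs by constants. By Ben-Or's theorem, Lemma 4.2 therefore applies to $L$ with $M=2^{O(n+T)}$. There are $2^{O(n+T)}$ such paths. So the points of $\mathcal A$ on which the original tree uses at most $T$ operations lie in $2^{O(n+T)}m^{3n/4}$ cubes.

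A cube contains at most $(n/m+1)^n\le(2n/m)^n$ points of $\mathcal A$. Since $n!\ge(n/3)^n$, this is a fraction at most $(6/m)^n$ of $\mathcal A$. The fraction of $\mathcal A$ handled within $T$ operations is thus at most

$$A_1^{\,n+T}\,m^{-n/4},$$

for an absolute constant $A_1\ge2$. Take $\gamma=1/(8\log A_1)$ and $T=\gamma n\log m$. The fraction is then at most $(A_1m^{-1/8})^n$, which is at most $\frac12$ once $m\ge(2A_1)^8$. □

### 4.3 Optimality of the algorithms

**Theorem 4.2** *The following bounds hold for the expected number of operations of every randomized algorithm in the above model. The implied constants are absolute, and $n$, $1/\sigma$, $1/\varepsilon$ are assumed to exceed an absolute constant.*

*i) For each $0\le\nu\le n$, solving $P$ with these values of $n$ and $\nu$ requires $\Omega(n+\nu\log(\nu+1))$ operations in the worst case.*

*ii) For each $\rho>1$, solving $P$ with $k=\rho k_0$ requires $\Omega(n\log n)$ operations in the worst case.*

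*iii) For each algorithm solving $P$ there are data $c,h,l,u,k$ such that, with $h_0$ uniform on $[0,\sigma R]$, it uses $\Omega(n\log\min\{n,1/\sigma\})$ operations.*

*iv) Guaranteeing the error $\varepsilon|k|R^2$ requires $\Omega(n\log\min\{n,1/\varepsilon\})$ operations in the worst case.*

*Proof* iii) Take $m=\min\{\lfloor n/5\rfloor,\lfloor(1500\sigma)^{-1/2}\rfloor\}$ and $\kappa=20n$. By Theorem 4.1, for each tree and each $h_0\in[0,\sigma]$ the average cost over $a\in\mathcal A$ is at least $\frac12\gamma n\log m$. Average also over the tree and over $h_0$. Some fixed $a$ then has at least this expected cost.

iv) Use the same argument with $h_0=0$ and with $\varepsilon$ in place of $\sigma$.

i), ii) With $h_0=\varepsilon=0$ and $m=\lfloor N/5\rfloor$, the same averaging shows that solving the $N$-variable problems $P(a)$ requires $\Omega(N\log N)$ operations, for any $\kappa\ge20N$.

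Given $\beta>0$ and $q\ge0$, add variables $w\in[0,\kappa\beta]^q$ and consider

$$\tilde f(x,w)=\tfrac12x^Tx+\tfrac12w^Tw+\kappa a^Tx-\tfrac{\tilde\kappa}2(\mathbf 1^Tx+\beta\,\mathbf 1^Tw)^2,\qquad \frac1{\tilde\kappa}=\frac1\kappa+q\beta^2 .$$

Since $\tilde\kappa q\beta^2<1$, this function is strictly convex in $w$. Its minimizer in $w$ has all components equal to $\kappa\beta\,\mathbf 1^Tx$, which is feasible. Substitution gives $\min_w\tilde f(x,w)=f(x)$. Hence the $x$ part of any solution of the enlarged problem solves $P(a)$. The added data do not depend on $a$, so the lower bound carries over.

For i), the output alone costs $n$ operations, so we may assume that $\nu$ is large. Take $N=\nu$, $q=n-\nu$ and $\beta=1$. Then $\tilde\kappa q<1<\tilde\kappa(q+1)$, so the enlarged problem has parameter exactly $\nu$.

For ii), take $N=n-1$, $q=1$ and $\kappa=\max\{20N,\rho\}$. The enlarged problem has

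$$\frac{k}{k_0}=\frac{N+\beta^2}{1/\kappa+\beta^2}.$$

As $\beta$ ranges over $(0,+\infty)$, this ratio takes every value in $(1,\kappa N)$, and in particular the value $\rho$. □

Parts i), iii) and iv) match Theorem 2.1, Theorem 3.1 ii) and Corollary 3.1, respectively. Corollary 3.2 shows that part iii) fails if the floor function is added to the model.

## 5 A more general problem

Consider now

$$P_G:\quad\min\Big\{\tfrac12x^TDx+c^Tx+\tfrac12k\,\|Hx+h_0\|^2:\ l\le x\le u\Big\},$$

where $D=\operatorname{diag}(d_1,\dots,d_n)$, $H\in\mathbb R^{r\times n}$ and $h_0\in\mathbb R^r$.

If $r=1$ and $D$ is positive definite, the variables that are fixed or have a zero coefficient in $H$ can be treated separately. The scaling in [6, Section 5.2] then produces problem $P$ with $O(n)$ operations, square roots included. All the preceding bounds therefore apply.

For the rest of the section, $r\ge2$ is fixed, $k=-\kappa<0$, and the $d_i$ have arbitrary signs. Implied constants may depend on $r$. We put

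$$R=\max_{1\le p\le r}\sum_i|H_{pi}|(u_i-l_i)$$

and assume $R>0$, since otherwise the problem is separable.

### 5.1 Adapting the subdivision

For $y\in\mathbb R^r$ define

$$\Psi(y)=\max_{x\in B}\Big\{y^THx-\tfrac1\kappa\big(\tfrac12x^TDx+c^Tx\big)\Big\},\qquad G(y)=\tfrac12\|y\|^2-h_0^Ty-\Psi(y).$$

Let $x(y)$ be a maximizer chosen independently of $h_0$, and let $s(y)=Hx(y)$. Let $I_0$ be a cube of side $R$ that contains $\{Hx+h_0:x\in B\}$ and is translated along with $h_0$. Lemmas 2.1 and 3.1 hold with the same proofs, using inner products and Euclidean norms.

The $i$-th term of $\Psi$ depends only on $(H^Ty)_i$. It has at most three quadratic pieces if $d_i>0$, and it is the maximum of two affine functions if $d_i\le0$. Thus (2.3) becomes

$$\Psi(y)=q_0(y)+\sum_{j:\ a_j^Ty>b_j}q_j(y).$$

There are at most $2n$ hyperplanes $\Pi_j=\{y:a_j^Ty=b_j\}$, and $q_j$ is a polynomial of degree at most two that vanishes on $\Pi_j$.

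The problem can always be solved by enumeration. The $\Pi_j$ divide $I_0$ into $n^{O(r)}$ faces, which can be listed with $n^{O(r)}$ operations [10], and $G$ is quadratic on each of them. Choose a minimizer lying in a face of least dimension. It is the unique stationary point of the corresponding quadratic on the affine hull of that face. Otherwise $G$ would be constant along a segment from it to the boundary of the face. So it suffices to compare these stationary points. The same argument minimizes a single quadratic over a cube with $O(1)$ operations.

Algorithm-S is now modified as follows.

- Cells are cubes of side $\delta_t$, and each survivor is split into $2^r$ cells.
- $J(I)$ lists the hyperplanes that meet the interior of $I$. The stored polynomial is $q_0$ plus those $q_j$ with $j\notin J(I)$ and $a_j^Ty_I>b_j$.
- The tolerance in step 2b) is $r\delta_t^2/8$.
- Step 2c) calls the enumeration once $\sum_tN_t$ exceeds a fixed bound $n^{O(r)}$ on its cost.

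Every point of a cell is within distance $\sqrt r\,\delta_t/2$ of its centre. The proof of Lemma 3.2 therefore gives correctness, together with $\eta\le2\sqrt r\,\delta_t$ on survivors. The cost is still bounded by (3.1).

### 5.2 Expected complexity

We use one more published result [8]. In fixed dimension, $M$ hyperplanes can be preprocessed with $M^{O(1)}$ operations so that any point can be located in their arrangement with $O(\log M)$ operations.

**Theorem 5.1** *Let $r\ge2$ be fixed, let $k<0$, and let $D$ be any diagonal matrix. Let $h_0$ be uniform on an axis-parallel cube of side $\sigma R$, where $0<\sigma\le1$, all other data being fixed.*

*i) The modified Algorithm-S always solves $P_G$ exactly, and it uses $O(n\,\sigma^{1-r})$ operations in expectation.*

*ii) If $\sigma$ is known, $P_G$ can be solved exactly with $O(n\log(2/\sigma)+\sigma^{-C_r})$ operations in expectation, where $C_r\ge1$ depends only on $r$.*

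*iii) If $\sigma$ is below an absolute constant and $n\ge\sigma^{-C_r}$, the bound in ii) is optimal in the model of Section 4.*

*Proof* i) As $h_0$ varies, $I_0$ stays inside a fixed cube $Q$ of side $2R$. For each $j$ and $t$, choose $O(2^{(r-1)t})$ points, independently of $h_0$, such that every point of $\Pi_j\cap Q$ is within distance $\delta_t$ of one of them.

If a survivor of level $t$ meets $\Pi_j$, it is within distance $\delta_t$ of one of these points, say $p$. Lemma 3.1 then gives

$$\|h_0-(p-s(p))\|\le\eta(p)\le(2\sqrt r+1)\,\delta_t .$$

The vector $p-s(p)$ does not depend on $h_0$. So, for a given $p$, this event has probability $O(\min\{1,2^{-rt}\sigma^{-r}\})$. Each $p$ is within distance $\delta_t$ of $O(1)$ cells. Summing over $p$ and $j$ gives

$$\mathbb E N_t=O\big(n\min\{2^{(r-1)t},\ \sigma^{-r}2^{-t}\}\big). \tag{5.1}$$

Split the sum over $t$ at $\log(1/\sigma)$. Both parts are $O(n\sigma^{1-r})$, and (3.1) proves i).

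ii) We start the algorithm at level $t_0=\lceil r\log(1/\sigma)\rceil$, with all the cells of that level. Let $Y$ be the set of their vertices and centres, so that $|Y|=O(\sigma^{-r^2})$.

Locate each point $(a_j,b_j)\in\mathbb R^{r+1}$ in the arrangement of the hyperplanes $\{(a,b):a^Ty=b\}$, $y\in Y$. This divides the indices $j$ into $|Y|^{O(1)}$ groups, within each of which the signs of $a_j^Ty-b_j$ agree for every $y\in Y$. The cost is $O(n\log|Y|)+|Y|^{O(1)}$, including the summation of the $q_j$ within each group.

These signs determine whether $\Pi_j$ meets the interior of a cell, and whether $q_j$ contributes at its centre. Steps 2a) and 2b) at level $t_0$ can thus be carried out group by group, with $|Y|^{O(1)}$ operations. Lists are then written out for the survivors only. The remaining cost is $O(n+\sum_{t\ge t_0}N_t)$. The proof of (5.1) applies unchanged, so its expectation is $O(n+n\sigma^{-r}2^{-t_0})=O(n)$.

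iii) Embed $P(a)$ in $P_G$ by taking $D=I$, the first row of $H$ equal to $\mathbf 1^T$, and the other rows zero. Let $h_0$ be uniform on $[0,\sigma]^r$. Its last $r-1$ components only add a constant to the objective function. The proof of Theorem 4.2 iii) gives $\Omega(n\log(1/\sigma))$, which matches ii) when $n\ge\sigma^{-C_r}$. □

## References

[1] Ben-Or M., "Lower bounds for algebraic computation trees", *Proc. 15th ACM STOC*, pp. 80–86, 1983.

[2] Best M.J. and N. Chakravarti, "An $O(n^2)$ active set method for solving a certain parametric quadratic program", *J. Optim. Theory Appl.*, vol. 72, pp. 213–224, 1992.

[3] Blum M., R.W. Floyd, V.R. Pratt, R.L. Rivest and R.E. Tarjan, "Time bounds for selection", *J. Comput. System Sci.*, vol. 7, pp. 448–461, 1973.

[4] Breiman L. and A. Cutler, "A deterministic algorithm for global optimization", *Math. Programming*, vol. 58, pp. 179–199, 1993.

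[5] Brucker P., "An $O(n)$ algorithm for quadratic knapsack problems", *Oper. Res. Lett.*, vol. 3, pp. 163–166, 1984.

[6] Cambini R. and C. Sodini, "A solution algorithm for a class of box constrained quadratic programming problems", Report n. 262, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2005.

[7] Cambini R. and C. Sodini, "A sequential method for a class of box constrained quadratic programming problems", *Math. Methods Oper. Res.*, vol. 67, pp. 223–243, 2008.

[8] Chazelle B., "Cutting hyperplanes for divide-and-conquer", *Discrete Comput. Geom.*, vol. 9, pp. 145–158, 1993.

[9] Del Pia A. and A. Khajavirad, "Treewidth and the complexity of box-constrained quadratic programs", arXiv:2609.35595, 2026.

[10] Edelsbrunner H., J. O'Rourke and R. Seidel, "Constructing arrangements of lines and hyperplanes with applications", *SIAM J. Comput.*, vol. 15, pp. 341–363, 1986.

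[11] Friedland O. and Y. Yomdin, "Vitushkin-type theorems", arXiv:1302.5373, 2013.

[12] Gómez M.A., "An $O(n^2)$ active set algorithm for the solution of a parametric quadratic program", *Numer. Algorithms*, vol. 22, pp. 305–316, 1999.

[13] Hladík M., M. Černý and M. Rada, "A new polynomially solvable class of quadratic optimization problems with box constraints", arXiv:1911.10877, 2019.

[14] Kelner J.A. and E. Nikolova, "On the hardness and smoothed complexity of quasi-concave minimization", *Proc. 48th IEEE FOCS*, 2007.

[15] Megiddo N. and A. Tamir, "Linear time algorithms for some separable quadratic programming problems", *Oper. Res. Lett.*, vol. 13, pp. 203–211, 1993.

[16] Mörig M., D. Rautenbach, M. Smid and J. Tusch, "An $\Omega(n\log n)$ lower bound for computing the sum of even-ranked elements", arXiv:0901.0930, 2009.

[17] Punnen A.P., P. Sripratak and D. Karapetyan, "The bipartite unconstrained 0-1 quadratic programming problem: polynomially solvable cases", arXiv:1212.3736, 2012.

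[18] Spielman D.A. and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *J. ACM*, vol. 51, pp. 385–463, 2004.

[19] Toland J.F., "Duality in nonconvex optimization", *J. Math. Anal. Appl.*, vol. 66, pp. 399–415, 1978.

[20] Vavasis S.A., "Approximation algorithms for indefinite quadratic programming", *Math. Programming*, vol. 57, pp. 279–311, 1992.
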